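# A Short Proof of the Entry-wise Guarantee for Low-Rank Graph Quilting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When variables are recorded in overlapping blocks, a graphical model can be estimated by completing the covariance matrix and then applying the graphical Lasso. The main theorem of Chang, Zheng and Allen (2022) justifies this approach by bounding the entry-wise error of block singular value decomposition under a spiked covariance model. In this paper, we give a short proof of that theorem. Each block is handled by its eigenvalue equation, and the blocks are merged using only the fact that a Procrustes rotation minimizes a squared error. Weyl's inequality is the only perturbation theorem we use. The argument also removes one of the three original assumptions, sharpens the bound, and covers the pooling of samples across blocks, which the original proof does not treat.

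## 1 Introduction

Calcium imaging experiments often record a population of neurons in several overlapping sessions, so many pairs of neurons are never seen together. Estimating a graphical model from such data is the Graph Quilting problem of Vinci et al. (2019). Chang, Zheng and Allen (2022), henceforth CZA, approach it by imputing an approximately low-rank covariance matrix and passing the result to the graphical Lasso. By Ravikumar et al. (2011), the second step succeeds under an incoherence condition once every entry of the covariance is accurate. The main theorem of CZA, their Theorem 2 with its detailed form Theorem C.1, provides this accuracy for the block singular value decomposition method, BSVDgq.

Several other works study this type of completion. Bishop and Yu (2014) introduced the algorithm and bounded its Frobenius error. Zheng and Tang (2024) obtain entry-wise expansions and normal approximations for chains of blocks. However, they assume independent noise entries and bounded coherence, so their results do not cover the present setting. Zheng, De and Kunisky (2026) analyze a different algorithm, which aligns all blocks jointly. To our knowledge, the proof in CZA is the only existing proof of their theorem. It bounds eigenvectors and square roots of eigenvalue matrices separately, and then applies a perturbation theorem for polar factors at every merge.

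In this paper, we keep the two-stage outline of CZA, first one block and then the merging, and replace the argument in both stages. In the first, we write the estimated factor as the true factor times an $r\times r$ matrix, plus a residual. This device comes from the literature on approximate factor models (Bai and Ng, 2002, 2020; Fan et al., 2013). In the second, we compare the fitted rotation with the correct one in the Procrustes objective, as in the usual basic inequality for least squares. Our contribution is to show that these two elementary steps give the full theorem.

Section 2 describes the model and states the results, and Section 3 discusses their scope. Complete proofs follow in the Supporting Information.

## 2 Low-Rank Graph Quilting

We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ for the spectral norm, the Frobenius norm and the largest absolute entry of $A$. The largest Euclidean norm of a row is $\|A\|_{2\to\infty}$, and $A_J$ is the submatrix of rows in $J$. We freely use
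$$\|AB\|_{2\to\infty}\le\|A\|_{2\to\infty}\|B\|,\qquad \|AB^\top\|_{\max}\le\|A\|_{2\to\infty}\|B\|_{2\to\infty},$$
where the second is an equality if $A=B$. The letter $C$ denotes a universal constant that may change from line to line.

The covariance is $\Sigma^*=L^*+\sigma^{*2}I$, where $L^*=H^*H^{*\top}$ and $H^*\in\mathbb R^{p\times r}$ has rank $r$. As in the theorem of CZA, $r$ and $\sigma^{*2}>0$ are known. The blocks $V_1,\dots,V_K$, with $K\ge2$, cover $\{1,\dots,p\}$ and have sizes $p_k$. Put
$$\Sigma_k=\Sigma^*_{V_k,V_k},\qquad L_k=L^*_{V_k,V_k},\qquad H_k=H^*_{V_k},\qquad J_k=V_k\cap\bigcup_{l<k}V_l .$$
Rows of matrices attached to block $k$ are indexed by $V_k$. We observe independent data matrices $X^{(k)}$, each having $n_k$ independent $\mathcal N(0,\Sigma_k)$ rows.

Two estimates $\widehat\Sigma_k$ of $\Sigma_k$ appear in CZA, and we treat both.

- The **blockwise** estimate is $X^{(k)\top}X^{(k)}/n_k$. This is the matrix their proof analyzes.
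- The **pooled** estimate has entries $\widehat m_{ij}-\widehat m_i\widehat m_j$. Here $\widehat m_{ij}$ averages $x_ix_j$ over all samples in which both coordinates are observed, and $\widehat m_i$ averages $x_i$ over all samples in which it is observed. This is the matrix their main text defines.

### 2.1 Block Singular Value Decomposition (BSVDgq)

> **Algorithm 1** (Bishop and Yu, 2014; Algorithm A.1 of CZA).
>
> 1. For each $k$, set $\widehat H_k=\widehat U_k\widehat\Lambda_k^{1/2}$, using the $r$ leading singular values and vectors of $\widehat\Sigma_k-\sigma^{*2}I$.
> 2. Set $\widetilde H_{V_1}=\widehat H_1$.
> 3. For $k=2,\dots,K$, compute an SVD $(\widehat H_k)_{J_k}^\top\widetilde H_{J_k}=P_1DP_2^\top$ and put $W_k=P_1P_2^\top$. Set $\widetilde H_{V_k\setminus J_k}=(\widehat H_k)_{V_k\setminus J_k}W_k$.
>
> **Output:** $\widetilde\Sigma=\widetilde H\widetilde H^\top+\sigma^{*2}I$.

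The output restores the term $\sigma^{*2}I$ removed from the input, as CZA do implicitly in their proof. We need only one property of $W_k$ (Schönemann, 1966):
$$W_k\ \text{ minimizes }\ \|(\widehat H_k)_{J_k}W-\widetilde H_{J_k}\|_F\ \text{ over orthogonal } W. \tag{1}$$
Indeed, the squared objective is a constant minus $2\operatorname{tr}(W^\top P_1DP_2^\top)$. This trace is at most $\operatorname{tr}D$, with equality at $W_k$.

### 2.2 Theoretical Results for the BSVDgq Algorithm

The bounds involve the following quantities. As in CZA, all denominators are taken to be positive.

(i) The effective rank is $\tau_k=\operatorname{tr}(\Sigma_k)/\|\Sigma_k\|\ge1$.

(ii) The incoherence is $\mu_k=(p_k/r)\|U_k\|_{2\to\infty}^2\ge1$, where the columns of $U_k$ form an orthonormal basis of the range of $L_k$.

(iii) The condition number is $\kappa=\max_k\|\Sigma_k\|/\lambda_r(L_k)\ge 1$.

(iv) The overlap parameters are, for $k\ge2$,
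$$\zeta_k=2\sqrt{\frac{|J_k|\,\|L_k\|_{\max}}{\lambda_r(L^*_{J_k,J_k})}},\qquad \xi_k=\zeta_k\sqrt{\frac{\lambda_1(L^*_{J_k,J_k})}{\lambda_r(L^*_{J_k,J_k})}} .$$
Let $\zeta=\max_k\zeta_k$ and $\xi=\max_k\xi_k$. The latter is the parameter used by CZA. Bounding $\lambda_r$ by the trace gives $2\le\zeta\le\xi$.

**Theorem 1** (Entry-wise error of BSVDgq). *Let $\rho=1$ for the blockwise estimate and $\rho=r$ for the pooled estimate, and put*
$$S=\sum_{j=0}^{K-1}\zeta^j,\qquad \eta=\max_k\sqrt{\Big(\rho+\frac{\tau_k}{r\mu_k}\Big)\frac{\tau_k\vee\log p_k}{n_k}} .$$
*There is a universal constant $C_0$ such that, if $C_0\kappa S\eta\le1$, then with probability at least $1-C\sum_kp_k^{-2}$,*
$$\|\widetilde\Sigma-\Sigma^*\|_{\max}\le C_0\,\kappa S\eta\,\|L^*\|_{\max}.$$

The theorem of CZA follows by substitution. We use two of its three assumptions.

**Assumption 1** (C.2 of CZA). *For all $k$, $\max\{\lambda_1(L_k),\sigma^{*2}\}\le C_1\lambda_r(L_k)$.*

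**Assumption 2** (C.4 of CZA). *For all $k$, $n_k\ge C_2\,(r+\tau_k/\mu_k)(\tau_k\vee\log p_k)\,\xi^{2K}/(\xi-1)^2$, where $C_2$ is a sufficiently large constant. The value $C_2=(2C_0C_1)^2$ suffices.*

**Corollary 1** (Theorem C.1 of CZA). *Suppose Assumptions 1 and 2 hold. For either estimate, with probability at least $1-C\sum_kp_k^{-2}$,*
$$\|\widetilde\Sigma-\Sigma^*\|_{\max}\le 2C_0C_1\,\frac{\|L^*\|_{\max}\,\xi^K}{\xi-1}\,\max_k\sqrt{\frac{(r+\tau_k/\mu_k)(\tau_k\vee\log p_k)}{n_k}} .$$

Since $\mu_k\ge1$, this also gives their Theorem 2.

**Remark 1** (Comparison of the statements). Assumption C.3 of CZA, which requires comparable sizes, incoherences and signal strengths across blocks, is not needed. The base $\xi$ is reduced to $\zeta$. For the blockwise estimate, the error bound improves by a further factor $\sqrt r$ and the required sample size by a factor $r$.

**Remark 2** (Comparison of the proofs). For one block, CZA combine the covariance bound of Koltchinskii and Lounici (2017) with the decomposition of Cape et al. (2019), the Davis–Kahan theorem, Bernstein's inequality, the derivative of the matrix square root and a Hadamard product inequality. In the same blockwise setting, we use only the covariance bound, Weyl's inequality and identity (4) below. This suffices because the target rate already contains $\sqrt{\tau_k}$, which pays for the Euclidean norm of an entire row of the sampling error.

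For merging, CZA use the polar factor bound of Li (1995), and must verify at each step that the accumulated error is still small. That verification is where Assumption C.3 enters. Our replacement, inequality (6), holds for errors of any size.

## 3 Discussion

We have reduced the entry-wise guarantee for BSVDgq to two bounds on the sampling error of each block, one on its spectral norm and one on its row norms. The rest of the argument is deterministic, so it applies to any symmetric estimate satisfying those bounds. The graph selection corollary of CZA uses the completion step only through the entry-wise error, and therefore follows as before. Like the original theorem, our result takes $r$ and $\sigma^{*2}$ as known, and we do not claim that the rate is optimal.

---

# Supporting Information

## A Proofs for Theoretical Guarantees

### A.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Randomness enters only through the next lemma, which is proved in Section A.2.

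**Lemma A.1** (Sampling error of a block). *Fix $k$. Let $E=\widehat\Sigma_k-\Sigma_k$, $\lambda=\|\Sigma_k\|$ and $\delta=\sqrt{(\tau_k\vee\log p_k)/n_k}$. If $\delta\le1$, then with probability at least $1-Cp_k^{-2}$,*
$$\|E\|\le C\sqrt\rho\,\lambda\delta,\qquad \|E_{i,:}\|\le C\sqrt{\lambda\Sigma^*_{ii}}\;\delta\quad\text{for all }i\in V_k. \tag{2}$$

Since $\delta\le\eta\le1$, a union bound lets us assume (2) for every block. Put $h=\|H^*\|_{2\to\infty}=\|L^*\|_{\max}^{1/2}$. None of the constants $C$ below depends on $C_0$.

**One block.** Fix $k$ and let $\gamma=\lambda_r(L_k)$, so that $\lambda\le\kappa\gamma$. We have $p_k\sigma^{*2}\le\operatorname{tr}\Sigma_k=\lambda\tau_k$. Also $h^2\ge\gamma r\mu_k/p_k$, because $L_k\succeq\gamma U_kU_k^\top$. Hence
$$\Sigma^*_{ii}\le h^2+\sigma^{*2}\le\kappa h^2\Big(1+\frac{\tau_k}{r\mu_k}\Big).$$
For $C_0$ large enough, (2) therefore gives
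$$\|E\|\le C\kappa\eta\gamma<\gamma/2,\qquad \|E\|_{2\to\infty}\le C\kappa\eta h\sqrt\gamma . \tag{3}$$

By Weyl's inequality, $\widehat\Sigma_k-\sigma^{*2}I=H_kH_k^\top+E$ has $r$ eigenvalues above $\gamma/2$, and all others have modulus below $\gamma/2$. Thus $\widehat U_k$ and $\widehat\Lambda_k$ consist of its leading eigenpairs, and $Z=\widehat U_k\widehat\Lambda_k^{-1/2}$ satisfies $\|Z\|^2\le2/\gamma$. Let $A=H_k^\top Z\in\mathbb R^{r\times r}$. The eigenvalue equation $\widehat H_k=(H_kH_k^\top+E)Z$, and the same equation multiplied on the left by $Z^\top$, read
$$\widehat H_k=H_kA+EZ,\qquad I=A^\top A+Z^\top EZ. \tag{4}$$

By the second identity, every singular value $s$ of $A$ satisfies $|s-1|\le|s^2-1|\le2\|E\|/\gamma$. Replacing these singular values by $1$ gives an orthogonal matrix $Q_k$ with $\|A-Q_k\|\le2\|E\|/\gamma$. The first identity and (3) now yield
$$\|\widehat H_k-H_kQ_k\|_{2\to\infty}\le\frac{2h\|E\|}{\gamma}+\sqrt{\frac2\gamma}\,\|E\|_{2\to\infty}\le C\kappa\eta h=:\varepsilon. \tag{5}$$

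**Merging the blocks.** Put
$$G_k=\widehat H_kQ_k^\top,\qquad G=\widetilde HQ_1^\top,\qquad R_k=Q_kW_kQ_1^\top .$$
By (5), each row of $G_k$ is within $\varepsilon$ of the corresponding row of $H^*$. Step $k$ fills the new rows of $G$ with those of $G_kR_k$. Let $e_k$ be the largest norm of a row of $G-H^*$ indexed by $V_1\cup\dots\cup V_k$, so that $e_1\le\varepsilon$.

Fix $k\ge2$, and write $J=J_k$ and $B=(G_k)_J$. By (1), $R_k$ minimizes $\|BR-G_J\|_F$ over orthogonal $R$. Comparing with $R=I$ gives
$$\|BR_k-G_J\|_F\le\|B-G_J\|_F\le\sqrt{|J|}\,(\varepsilon+e_{k-1}).$$
Since $H^*_J(R_k-I)=(H^*_J-B)R_k+(BR_k-G_J)+(G_J-H^*_J)$, it follows that
$$\sqrt{\lambda_r(L^*_{J,J})}\;\|R_k-I\|\le\|H^*_J(R_k-I)\|_F\le2\sqrt{|J|}\,(\varepsilon+e_{k-1}). \tag{6}$$

The errors in the new rows are rows of $(G_k-H_k)R_k+H_k(R_k-I)$. By (6) and $\|H_k\|_{2\to\infty}^2=\|L_k\|_{\max}$, their norms are at most $\varepsilon+\zeta(\varepsilon+e_{k-1})$. The old rows satisfy the same bound, since $\zeta\ge1$. Therefore
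$$e_k+\varepsilon\le2\varepsilon+\zeta\,(e_{k-1}+\varepsilon),$$
and iterating from $e_1+\varepsilon\le2\varepsilon$ gives $e_K\le2S\varepsilon$.

For $C_0$ large enough, the hypothesis $C_0\kappa S\eta\le 1$ implies $e_K\le h$. Hence
$$\|\widetilde\Sigma-\Sigma^*\|_{\max}=\|GG^\top-H^*H^{*\top}\|_{\max}\le2he_K+e_K^2\le6hS\varepsilon\le C_0\kappa S\eta h^2. \qquad\square$$

*Proof of Corollary 1.* Assumption 1 gives $\kappa\le2C_1$. Moreover, $S\le\xi^K/(\xi-1)$ and $\rho+\tau_k/(r\mu_k)\le r+\tau_k/\mu_k$. Assumption 2 then implies $C_0\kappa S\eta\le1$, and the same three inequalities turn the bound of Theorem 1 into the stated one. $\square$

### A.2 Proof of the Supporting Lemma

We use two standard concentration inequalities, one for each estimate.

**Sample covariance bound** (Koltchinskii and Lounici, 2017, Corollary 2). Let $y_1,\dots,y_n$ be independent $\mathcal N(0,\Gamma)$ vectors, where $\Gamma\neq0$ may be singular. Let $u\ge1$ and $\ell=u\vee(\operatorname{tr}\Gamma/\|\Gamma\|)$. With probability at least $1-e^{-u}$,
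$$\Big\|\frac1n\sum_ty_ty_t^\top-\Gamma\Big\|\le C\|\Gamma\|\Big(\sqrt{\frac\ell n}+\frac\ell n\Big). \tag{7}$$

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013, Theorem 1.1). Let $g$ be a standard Gaussian vector, $M$ a fixed square matrix and $u>0$. With probability at least $1-2e^{-u}$,
$$|g^\top Mg-\operatorname{tr}M|\le C\big(\|M\|_F\sqrt u+\|M\|u\big). \tag{8}$$

Write $n=n_k$, $d=p_k$ and $\tau=\tau_k$. We may assume $d\ge2$, since otherwise the lemma is vacuous.

*Proof of Lemma A.1 for the blockwise estimate.* Fix $i\in V_k$. Append to each sample $x$ a rescaled copy of its $i$th coordinate:
$$y=\big(x/\sqrt\lambda,\ x_i/\sqrt{\Sigma^*_{ii}}\big)\in\mathbb R^{d+1}.$$
The covariance $\Gamma$ of $y$ has two diagonal blocks of norm $1$, so $1\le\|\Gamma\|\le2$, and its trace is $\tau+1$. By (7) with $u=3\log d$, the sample covariance of $y$ has error at most $C\delta$ in spectral norm, with probability at least $1-d^{-3}$. This error matrix contains both $E/\lambda$ and $E_{i,:}/\sqrt{\lambda\Sigma^*_{ii}}$ as submatrices. A union bound over $i$ gives (2). $\square$

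This completes the proof in the setting analyzed by CZA. The rest of the section treats the pooled estimate. Its entries average different sets of samples, so (7) does not apply to it.

*Proof of Lemma A.1 for the pooled estimate.* Regard the samples from all sessions as independent vectors $x_t\sim\mathcal N(0,\Sigma_k)$ on $V_k$, some of whose coordinates are hidden. Let $w_{tij}=w_{tji}$ be the weight of sample $t$ in $\widehat m_{ij}$. Each pair in $V_k$ is observed at least $n$ times, so
$$\sum_tw_{tij}=1,\qquad 0\le w_{tij}\le\frac1n,\qquad \sum_tw_{tij}^2\le\frac1n .$$
For independent copies $(a_t,b_t)$ of a centered, jointly Gaussian pair of vectors $(a,b)$, define
$$D(a,b)_{ij}=\sum_tw_{tij}\,(a_{ti}b_{tj}-\mathbb E\,a_ib_j).$$
Then $E=D(x,x)-\widehat m\widehat m^\top$, where $\widehat m=(\widehat m_j)_{j\in V_k}$. We use $O(d)$ events below, each of which fails with probability at most $Cd^{-3}$.

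**Linear terms.** Suppose $\operatorname{Cov}(b)\preceq\Sigma_k$, and let $c_{tj}$ be fixed numbers with $\sum_tc_{tj}^2\le C/n$ for every $j$. The Gaussian vector $(\sum_tc_{tj}b_{tj})_j$ has a covariance $\Gamma$ with $\operatorname{tr}\Gamma\le C\lambda\tau/n$. For every unit vector $v$,
$$v^\top\Gamma v\le\lambda\sum_{t,j}c_{tj}^2v_j^2\le C\lambda/n .$$
Applying (8) with $M=\Gamma$ and $u=3\log d$, and using $\|\Gamma\|_F^2\le\|\Gamma\|\operatorname{tr}\Gamma$, we obtain
$$\Big\|\Big(\sum_tc_{tj}b_{tj}\Big)_j\Big\|\le C\sqrt\lambda\,\delta. \tag{9}$$
With $b=x$ and $c_{tj}=w_{tjj}$, this gives $\|\widehat m\|\le C\sqrt\lambda\,\delta$. Also $|\widehat m_i|\le C\sqrt{\Sigma^*_{ii}}\,\delta$, because $\widehat m_i$ is centered Gaussian with variance at most $\Sigma^*_{ii}/n$. As $\delta\le1$, the matrix $\widehat m\widehat m^\top$ satisfies both bounds in (2).

**Row norms.** We claim that, whenever $\operatorname{Cov}(b)\preceq\Sigma_k$,
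$$\|D(a,b)_{i,:}\|\le C\sqrt{\lambda\operatorname{Var}(a_i)}\;\delta. \tag{10}$$
This is trivial if $\operatorname{Var}(a_i)=0$, so rescale to $\operatorname{Var}(a_i)=1$. Write $b=a_i\beta+b'$, with $\beta=\mathbb E\,a_ib$ and $b'$ independent of $a_i$. Then $\beta\beta^\top+\operatorname{Cov}(b')\preceq\Sigma_k$, so $\|\beta\|\le\sqrt\lambda$, and
$$D(a,b)_{ij}=\beta_jq_j+\sum_tw_{tij}a_{ti}b'_{tj},\qquad q_j=\sum_tw_{tij}(a_{ti}^2-1).$$
By (8) with $M=\operatorname{diag}(w_{tij})_t$ and $u=4\log d$, and a union bound over $j$, we have $\max_j|q_j|\le C\delta$. The vector $(\beta_jq_j)_j$ therefore has norm at most $C\sqrt\lambda\,\delta$. On the same event,
$$\sum_t(w_{tij}a_{ti})^2\le(1+q_j)/n\le C/n .$$
Conditionally on $(a_{ti})_t$, (9) then bounds the second term. This proves (10), and the choice $a=b=x$ gives the row bound in (2).

**Spectral norm.** Realize each sample as $x=f+z$, with $f\sim\mathcal N(0,L_k)$ and $z\sim\mathcal N(0,\sigma^{*2}I)$ independent. Then
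$$D(x,x)=D(f,x)+D(f,z)^\top+D(z,z).$$
Squaring (10) and summing over $i$ bounds the Frobenius norm of each of the first two terms by $C\sqrt{\lambda\operatorname{tr}L_k}\,\delta\le C\sqrt r\,\lambda\delta$.

For the last term, a dimension-dependent bound of the kind in Cai and Zhang (2016, Lemma 2.1) suffices, and we include its short proof. Take a $1/4$-net of the unit sphere with at most $9^d$ points. The norm of the symmetric matrix $D(z,z)$ is at most twice the maximum of $|v^\top D(z,z)v|$ over this net (Vershynin, 2010, Lemmas 5.2 and 5.4). For a fixed unit vector $v$,
$$v^\top D(z,z)v=\sigma^{*2}(g^\top Mg-\operatorname{tr}M),$$
where $g=(z_t/\sigma^*)_t$ and $M$ is block diagonal with blocks $(w_{tij}v_iv_j)_{i,j}$. Each block has Frobenius norm at most $1/n$, so $\|M\|\le1/n$. Also $\|M\|_F^2=\sum_{i,j}v_i^2v_j^2\sum_tw_{tij}^2\le1/n$. By (8) with $u=5d$ and a union bound over the net,
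$$\|D(z,z)\|\le C\sigma^{*2}\big(\sqrt{d/n}+d/n\big)\le C\lambda\delta,$$
where we used $\sigma^{*2}\le\lambda$, $\sigma^{*2}d\le\lambda\tau$ and $\delta\le1$. This gives the spectral bound in (2) with $\rho=r$. $\square$
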